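# Dictionary learning – orthonormal traps that replacement cannot see

Claude

*Autonomous unpublished manuscript*

## Abstract

The wrong dictionaries at which the Iterative Thresholding and K residual Means (ITKrM) algorithm has been seen to stall are mostly correct, and they give themselves away by a duplicated atom. This motivates replacing coherent or unused atoms. We prove that no such strategy makes ITKrM globally convergent.

For every sparsity level $S\ge3$ and infinitely many sizes $K$, noisy signals that are sparse in one orthonormal basis make ITKrM contract towards a second orthonormal basis. All atoms of this basis are used about equally often, and none has an inner product above $K^{-1/2+1/(2S-2)}$ with any generating atom. For growing $S$ this reaches the smallest possible value $K^{-1/2}$ up to logarithmic factors. A variant covers all sufficiently incoherent overcomplete dictionaries and needs no noise. The construction identifies signals with simplices over a finite field, of which thresholding returns the facets.

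## 1 Introduction

In dictionary learning we observe signals $y_n\approx\Phi x_n$ with sparse $x_n$ and want to find the $K$ unit norm columns, or atoms, of $\Phi$. Popular algorithms alternate between choosing $S$ atoms for each signal and updating each atom from the signals that chose it. One of the cheapest is ITKrM, for which local convergence was proved by Schnass (2018).

Pali and Schnass (2018) showed that ITKrM contracts towards $\Phi$ on a much larger region. They require that the current estimate $\Psi$ is incoherent and has moderate operator norm, which can be checked. Far from $\Phi$ they also require that $\Phi^\star\Psi$ is diagonally dominant, which cannot be checked. Ruetz and Schnass (2023) proved convergence of two related algorithms, MOD and ODL, under conditions of the same kind.

Pali and Schnass also inspected failed runs. These always ended with most atoms recovered, some atoms duplicated and some pairs of atoms merged. The first preprint version of their paper sketches a proof that such dictionaries are stable. They therefore proposed to replace coherent or unused atoms by candidates learned from the residuals, and obtained full recovery in all their tests of this strategy.

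It is tempting to conclude that diagonal dominance can be dropped as long as the iterates stay incoherent and all atoms stay in use. Results for neighbouring problems point the same way. Spurious local minima of $k$-means for well separated mixtures consist of duplicated and merged centres (Qian, Zhang and Chen, 2022). Single atoms of a basis can be found by minimising a function without spurious local minima (Sun, Qu and Wright, 2017). A single-atom iteration based on thresholding and averaging finds an atom of an orthonormal dictionary from a random start, because it amplifies a small initial advantage (Christie et al., 2026).

**Contribution:** We show that this conclusion is false, even for orthonormal $\Phi$. ITKrM has attracting regions in which the coherence tends to zero, the atoms are used equally often, and no atom is close to any generating atom. In the extreme case the learned atoms are, up to logarithmic factors, as uncorrelated with $\Phi$ as unit vectors can be. We are not aware of any earlier example of an incoherent spurious attractor of ITKrM.

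The matrix behind the construction is a classical weighing matrix from affine geometry; see Berman (1978) and the survey by Jungnickel and Kharaghani (2004). Comparing thresholding with an oracle follows Schnass (2018). What is new is the oracle, which has nothing to do with the generating support, and the proof that it is stable.

**Organisation:** Section 2 fixes the notation and the signal model. Section 3 gives the construction and the main theorem, Section 4 its consequences, and Section 5 its limitations. The proof is in the appendices.

## 2 Notations and Sparse Signal Model

A **dictionary** is a $d\times K$ matrix with unit norm columns. Its **coherence** $\mu(\cdot)$ is the largest absolute inner product between two different columns, and we abbreviate $\mu=\mu(\Phi)$. We write $\Psi^\star$ for the transpose, $P(\Psi_I)$ for the orthogonal projection onto the span of the atoms indexed by $I$, and $\chi(\cdot)$ for indicators. Finally, $\mathbb S=\{1,\dots,S\}$.

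Throughout, $S\ge3$ and $q\ge S^{C_0}$ is an odd prime power, where $C_0$ is a sufficiently large absolute integer. We write $a\lesssim b$ or $a=\tilde O(b)$ if $|a|\le(S\log q)^Cb$ for an absolute constant $C$ that does not depend on $C_0$. Such factors are smaller than any fixed power of $q$ once $C_0$ is large, which we use without further comment.

For an integer $h\ge2$ we set
$$\mathbb X=\mathbb F_q^h\setminus\{0\},\qquad K=\frac{q^h-1}{2},\qquad m=q^{h-1},$$
so that $qm=2K+1$. We **label** the $2K$ signed atoms of a dictionary by $\mathbb X$ in such a way that $\phi_{-z}=-\phi_z$. The columns correspond to a set $\mathbb X_+$ containing one point of each pair $\pm z$.

### 2.1 Sparse signal model

We use the model of Pali and Schnass with exactly sparse coefficients and Gaussian noise. A uniformly random support with uniformly random signs corresponds to a tuple $\mathbf z=(z_1,\dots,z_S)\in\mathbb X^S$, drawn uniformly subject to $z_i\ne\pm z_j$ for $i\ne j$. The signal is
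$$y=\nu\tilde y,\qquad \tilde y=\Phi x+r=\sum_{i\in\mathbb S}c_i\phi_{z_i}+r,\qquad \nu=(1+\|r\|_2^2)^{-1/2}.$$
Here $c_1\ge\dots\ge c_S>0$ is a random sequence with $\|c\|_2=1$, the noise is $r\sim\mathcal N(0,\rho^2\mathbb I_d)$, and $\mathbf z,c,r$ are independent. The **dynamic range** is $c_1/c_S$, and the signal-to-noise ratio is $\mathrm{SNR}=1/(d\rho^2)$.

## 3 Incoherent traps for ITKrM

Given $\Psi$ and $y$, thresholding selects the set $I^t$ of the $S$ atoms with largest $|\langle\psi_u,y\rangle|$, breaking ties by any fixed rule. Put $f_u=\chi(u\in I^t)\operatorname{sign}\langle\psi_u,y\rangle$. One iteration of ITKrM on $N$ independent signals computes
$$\bar\psi_u=\frac1N\sum_nR_u(y_n),\qquad R_u(y)=f_u\,\big[y-P(\Psi_{I^t})y+P(\psi_u)y\big],$$
and normalises each $\bar\psi_u$. The simpler algorithm ITKsM uses $R_u(y)=f_uy$. The **population iteration** uses the expectation instead of the average.

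### 3.1 Hyperplane dictionaries

For $u\in\mathbb X$ let $H_u=\{z:u\cdot z=1\}$, an affine hyperplane with $m$ points. Define
$$\psi_u^\circ=\frac1{\sqrt m}\sum_{z\in H_u}\phi_z,\qquad w(u,z)=\chi(u\cdot z=1)-\chi(u\cdot z=-1).$$
For $u,v\in\mathbb X_+$ we have
$$\frac1m\sum_{z\in H_u}w(v,z)=\chi(u=v).\tag{1}$$
Indeed, if $u,v$ are linearly independent, then $H_v$ and $H_{-v}$ each meet $H_u$ in $q^{h-2}$ points. If $v\ne u$ is a multiple of $u$, neither meets it. So if $\Phi$ is an orthonormal basis, then so is $\Psi^\circ$.

Our traps are the sets of dictionaries
$$\mathcal B(\varepsilon)=\big\{\Psi:\ |\sqrt m\,\langle\psi_u,\phi_z\rangle-w(u,z)|\le\varepsilon\ \text{ for all }u,z\in\mathbb X\big\}.$$

### 3.2 Contraction towards the wrong dictionary

We state the result for one radius and a convenient sample size. The exact version is Proposition 4 in Appendix A.

**Theorem 1.** *Assume that $c_1/c_S\le1.9$ almost surely, that $\mathrm{SNR}\ge1$, and that one of the following holds.*

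*a) $h=S-1$, $\Phi$ is an orthonormal basis, and $\mathrm{SNR}\le q^{1/5}$. Set $\varepsilon_0=q^{-5/8}$.*

*b) $h=2$, $S\ge5$, and $\Phi$ is any dictionary with $\mu\le q^{-3/4}$. Almost surely the $S$-th and $(S+1)$-st largest of the sums $c_i+c_j$, $i<j$, differ by at least $q^{-1/20}$. Noiseless signals are allowed. Set $\varepsilon_0=q^{-1/10}$.*

*Then $\Phi$ can be labelled so that $\mathcal B(\varepsilon_0/10)$ is non-empty and the following holds for every $\Psi\in\mathcal B(\varepsilon_0)$. We have $\mu(\Psi)\le6\varepsilon_0$. Except with probability $2K^2e^{-K}$, one iteration of ITKrM with $N\ge qK^3$ signals maps $\Psi$ into $\mathcal B(\varepsilon_0/10)$ and selects every atom $(1\pm q^{-1/2})NS/K$ times.*

Case a) includes equal coefficients. It also includes the coefficient law and noise level of the 6-sparse signals in the experiments of Pali and Schnass, where $c_1/c_S\le0.9^{-5}<1.7$ and $\mathrm{SNR}=16$.

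In case b) the coherence may be of order $K^{-3/8}$, which covers typical random dictionaries with $K\le d^{5/4}$. For large $q$ the gap condition holds for any fixed $c$ with distinct pair sums. It always holds for $c\propto(1.8,1.2,1.2,1,\dots,1)$, so $S$ may grow like a small power of $K$.

To see why a) should hold, view a signal as $S=h+1$ points in $\mathbb F_q^h$, that is, as a simplex. The inner product with $\psi_u^\circ$ is a weighted count of the vertices on $H_u$, minus those on $H_{-u}$. A typical simplex has exactly $S$ facets with $h$ vertices each, and every other hyperplane contains fewer vertices. Thresholding therefore returns the facets, with a margin that survives perturbation. Averaging all simplices with a facet in $H_u$ gives back a multiple of $\psi_u^\circ$, and the perturbation is forgotten.

The difficulty lies in the degenerate simplices. They form a fraction of only about $1/q$, but each may leave a place in $I^t$ open to about $q$ tied hyperplanes. A slightly favoured entry of $\Phi^\star\Psi$ could win all its ties and grow by a constant factor. In a) the noise prevents this by turning each tie into a lottery. In b) there are enough spare lines to fill the open place.

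## 4 Limits of replacement

Replacement can only help if something triggers it, so the following holds however well the replacement candidates are chosen.

**Corollary 2.** *In the setting of Theorem 1, start ITKrM in $\mathcal B(\varepsilon_0)$ and use $N\ge qK^3$ fresh signals per iteration. Let an arbitrary repair routine be called whenever*

- *the coherence exceeds a threshold $\mu_{\max}\ge6\varepsilon_0$,*
- *an atom is selected fewer than $NS/(2K)$ times, or*
- *an unnormalised sum $N\bar\psi_u$ has norm below 1.*

*With probability at least $1-e^{-K/4}$ the routine is not called during the first $e^{K/2}$ iterations, and all these iterates satisfy*
$$\max_{u,z}|\langle\psi_u,\phi_z\rangle|\le\frac{1+\varepsilon_0}{\sqrt m}\le K^{-\frac12+\frac1{2h}}.\tag{2}$$

**Proof.** Apply Proposition 4 in each iteration, conditionally on the past, and take a union bound. The last inequality follows from $m\ge(2K)^{1-1/h}\ge\sqrt2K^{1-1/h}$. ∎

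**The failure is essentially maximal.** Every unit vector has an absolute inner product of at least $K^{-1/2}$ with some element of an orthonormal basis. In case a), choose a prime $q\in[S^{C_0},2S^{C_0}]$. Then $S\le\log K$, and the middle term of (2) is at most $\sqrt{2(\log K)^{C_0}/K}$.

**Only the unverifiable hypothesis fails.** In case a) every $\Psi\in\mathcal B(\varepsilon_0)$ satisfies
$$\mu(\Psi)\le\frac1{20\log K},\qquad\|\Psi\|_{2,2}^2\le1+6K\varepsilon_0\le\frac K{134e^2S\log K}-1,$$
as required in the exact contraction theorem of Pali and Schnass. The support of $w$ is a regular bipartite graph, so it has a perfect matching. After reordering, the diagonal entries of $\Phi^\star\Psi$ thus have size at least $(1-\varepsilon_0)/\sqrt m\ge\sqrt{q/(3K)}$. This exceeds the lower bounds which that theorem imposes in terms of noise and sparsity, since these are $\tilde O(K^{-1/2})$. The only hypothesis violated is that the diagonal of $\Phi^\star\Psi$ dominates the off-diagonal entries.

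The traps also contain exact spurious solutions. Let $F(\Psi)=\mathbb E\max_{|I|=S}\|\Psi_I^\star y\|_1$ be the response criterion of Schnass (2015).

**Corollary 3.** *In both cases of Theorem 1, $\mathcal B(\varepsilon_0/10)$ contains a local maximiser $\Psi$ of $F$ with $F(\Psi)\lesssim F(\Phi)/\sqrt m$. In case a) it also contains a fixed point of the population iteration of ITKrM.*

**Proof.** Let $\Psi$ maximise $F$ on the compact set $\mathcal B(\varepsilon_0)$, and let $\Psi'$ be its population ITKsM update. Then
$$F(\Psi)=\sum_u\langle\psi_u,\mathbb Ef_uy\rangle\le\sum_u\langle\psi'_u,\mathbb Ef_uy\rangle\le F(\Psi').$$
By Proposition 4, $\Psi'\in\mathcal B(\varepsilon_0/10)$, so $\Psi'$ is a maximiser in the interior of $\mathcal B(\varepsilon_0)$. Equation (5) below gives $F(\Psi')\lesssim m^{-1/2}$. On the other hand, $F(\Phi)\ge\mathbb E\sum_i\langle\phi_{z_i},y\rangle=\mathbb E\nu\cdot\mathbb E\|c\|_1\ge1/\sqrt2$.

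In case a), parametrise atoms as $\psi_u=(\psi_u^\circ+e_u)/\|\psi_u^\circ+e_u\|_2$ with $e_u\perp\psi_u^\circ$. Consider the compact convex set on which all $\sqrt m\|\Phi^\star e_u\|_\infty$ and all $\|e_u\|_2^2$ are at most $\varepsilon_0/2$. Its dictionaries lie in $\mathcal B(\varepsilon_0)$. Conversely, on $\mathcal B(\varepsilon_0/10)$ we have $\langle\psi_u,\psi_u^\circ\rangle\ge1-\varepsilon_0/10$, so both quantities are at most $3\varepsilon_0/10$. The population iteration therefore maps this set into itself. It is continuous by dominated convergence, because ties and vanishing inner products have probability zero and all $\Psi_I$ with $|I|=S$ have full rank. Brouwer's theorem gives the fixed point. ∎

## 5 Discussion

Incoherence, good conditioning, balanced use of the atoms and stability under iteration do not together certify that ITKrM has found even one atom. A global convergence proof for ITKrM with replacement must therefore use the initialisation, or the algorithm needs a different trigger.

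The result is asymptotic, and our constant $C_0$ is far too large to say anything about the dimensions used in experiments. Our bounds need about $qK^2\log K$ signals per iteration, and smaller batches may shake the algorithm loose. We do not claim that a random initialisation is likely to reach a trap.

We also keep $S$ and $K$ fixed at their true values. The adaptive algorithm of Pali and Schnass counts large residual inner products, of which our traps have many, so it may well escape. Whether it has traps of its own is open. So are the corresponding questions for MOD and K-SVD, and the best exponent in (2) for fixed $S$.

## Appendix A: Exact Statement and Proof of Theorem 1

**Proposition 4 (Theorem 1 exact).** *Under the assumptions of Theorem 1, label $\Phi$ as in Lemma 5. Let $q^{-3/4}\le\varepsilon\le q^{-5/8}$ in case a) and $q^{-1/5}\le\varepsilon\le q^{-1/10}$ in case b), and let $\Psi\in\mathcal B(\varepsilon)$. Except with probability*
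$$2K^2\exp\Big(-\frac N{qK^2}\Big),$$
*one iteration of ITKrM outputs a dictionary in $\mathcal B(\varepsilon/10)$, selects every atom $(1\pm q^{-1/2})NS/K$ times, and has $\|\bar\psi_u\|_2\ge1/(5K\sqrt m)$ for all $u$. The population iterations of ITKrM and ITKsM map $\mathcal B(\varepsilon)$ into $\mathcal B(\varepsilon/10)$.*

We first collect some definitions. Put $\delta=q^{-1/10}$ and $\eta=q^{-7/8}$. The inequality $K^2/d\le\|\Phi^\star\Phi\|_F^2$ gives $\rho^2\le1/d\le1/K+\mu^2$. Hence in both cases
$$\frac1q\le\varepsilon\le\delta,\qquad\max\{\mu,\rho\}\sqrt m\le2q^{-1/4},\qquad\eta(1+\mu m)\le\delta\varepsilon.\tag{3}$$
In case a) we also have
$$\rho\sqrt m\ge q^{-3/5}\ge\sqrt S\varepsilon.\tag{4}$$

For $u\in\mathbb X$ let
$$J(u)=\{i:z_i\in H_u\},\qquad t_u=\sum_ic_iw(u,z_i).$$
Let $\mathcal G$ be the event that all $|\langle\psi_v,r\rangle|$ and $|\langle\phi_z,r\rangle|$ are at most $\rho\sqrt{20\log K}$. Then $\mathbb P(\mathcal G^c)\le4K^{-9}$, and on $\mathcal G$
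$$\sqrt m\,\langle\psi_v,\tilde y\rangle=t_v+\tilde O(\delta)\quad\text{for all }v.\tag{5}$$
In particular, on $\mathcal G$,
$$t_v\ge t_u+q^{-1/20}\quad\Longrightarrow\quad\langle\psi_v,y\rangle>\langle\psi_u,y\rangle.\tag{6}$$

We call $\mathbf z$ **generic** if:

1. For every $J\subseteq\mathbb S$ of size $h$, the points $(z_i)_{i\in J}$ are linearly independent. They then lie on a unique hyperplane $H_{u_J}$.
2. No $H_{u_J}$ contains a point $\pm z_b$ with $b\notin J$.
3. Any two of the vectors $u_J$ are linearly independent.

Let $\mathcal F$ consist of the $S$ sets $J$ of size $h$ with largest $\sum_{i\in J}c_i$. In case a) these are all the sets of size $h$. Our oracle is
$$f_u^\circ=\sum_{J\in\mathcal F}\big[\chi(J\subseteq J(u))-\chi(J\subseteq J(-u))\big],\qquad g_u=\chi(\mathbf z\text{ generic})\,|f_u^\circ|.$$

The group $GL_h(\mathbb F_q)$ preserves genericity and the law of $\mathbf z$. Let $\Gamma_u$ be the subgroup of matrices $A$ with $u\cdot Az=u\cdot z$ for all $z$. Its orbits in $\mathbb X$ are the level sets of $z\mapsto u\cdot z$, which have at least $m-1$ points. So every $\Gamma_u$-invariant function $p\ge0$ satisfies
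$$\mathbb E[p(\mathbf z)\chi(z_i=z)]\le\frac{\mathbb Ep(\mathbf z)}{m-1}\quad\text{for all }i,z.\tag{7}$$

**Proof of Proposition 4.** Fix $u\in\mathbb X_+$. Lemmas 6 and 8 provide an event $\mathcal D=\mathcal E_u\cup\mathcal E_{-u}\cup\mathcal G^c$ with
$$\mathbb P(\mathcal D)\lesssim\frac\eta K,\qquad\mathbb P(\mathcal D,\ z_i=z)\lesssim\frac\eta{Km}.\tag{8}$$
Outside $\mathcal D$ there are two possibilities. Either $\mathbf z$ is generic and $f_v=f_v^\circ$ for all $v$, or $u\notin I^t$ and $f_u^\circ=0$.

We have $\sum_{v\in\mathbb X_+}g_v=S\chi(\mathbf z\text{ generic})$. By symmetry and Lemma 7,
$$\mathbb Eg_u=\frac SK\big(1+\tilde O(1/q)\big).\tag{9}$$

Call a vector $e$ **negligible** if
$$\|\Phi^\star e\|_\infty\lesssim\frac{\delta\varepsilon}{Km}\qquad\text{and}\qquad\|e\|_2^2\lesssim\frac{\delta\varepsilon}{K^2m}.$$
We show that $\bar\psi_u$ is a sufficiently large multiple of $\psi_u^\circ$ plus a negligible vector.

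**Step 1 – The oracle update.** For $|J|=h$, the event $J\subseteq J(u)$ has probability
$$\pi=\prod_{i=0}^{h-1}\frac{m-i}{2K-2i}\ge\frac{q^{-h}}2.$$
Given this event, $z_i$ is uniform on $H_u$ for $i\in J$ and symmetrically distributed for $i\notin J$. Therefore
$$\mathbb E[\nu f_u^\circ\Phi x]=\lambda\psi_u^\circ,\qquad\lambda=\frac{2\pi\,\mathbb E\nu}{\sqrt m}\,\mathbb E\sum_{J\in\mathcal F}\sum_{i\in J}c_i\ge\frac1{3K\sqrt m}.$$
Here we used $c_S\ge1/(2\sqrt S)$, and $\mathbb E\nu\ge1/\sqrt2$ by Jensen's inequality.

**Step 2 – Deviations from the oracle.** Let $\xi=\mathbb E[\nu(f_u-f_u^\circ)x]$. By (8), $\|\xi\|_1\lesssim\eta/K$ and $\|\xi\|_\infty\lesssim\eta/(Km)$. Moreover,
$$\|\Phi^\star\Phi\xi\|_\infty\le\|\xi\|_\infty+\mu\|\xi\|_1,\qquad\|\Phi\xi\|_2^2\le\|\xi\|_1\|\Phi^\star\Phi\xi\|_\infty.$$
So $\Phi\xi$ is negligible by (3).

**Step 3 – The noise.** Let $e=\mathbb E[\nu f_ur]$. Since $\mathbb E[\nu f_u^\circ r]=0$ and $\|\nu r\|_2\le1$,
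$$\langle e,\psi_u\rangle=\mathbb E[\nu(f_u-f_u^\circ)\langle r,\psi_u\rangle]\lesssim\rho\,\mathbb P(\mathcal D)+\mathbb P(\mathcal G^c)\lesssim\frac\eta{K\sqrt m}.$$
By Lemma 9, $e$ is negligible. Thus $\mathbb E[f_uy]=\lambda\psi_u^\circ+\Phi\xi+e$ has the desired form.

**Step 4 – The projections.** For $|I|=S$, Lemma 5 shows that the absolute row sums of $\Psi_I^\star\Psi_I-\mathbb I$ are at most $6S\varepsilon\le1/2$. A Neumann series and (5) give, on $\mathcal G$ and for $u\in I^t$,
$$[P(\Psi_{I^t})-P(\psi_u)]y=\frac\nu{\sqrt m}\Big(\tilde O(\delta)\psi_u+\sum_{v\in I^t\setminus\{u\}}\big(t_v+\tilde O(\delta)\big)\psi_v\Big).\tag{10}$$
Set $a_u=0$ and $a_v=g_ug_vf_u^\circ t_v$ for $v\ne u$. Outside $\mathcal D$ we get
$$f_u[P(\Psi_{I^t})-P(\psi_u)]y=\frac\nu{\sqrt m}\sum_{v\in\mathbb X_+}(a_v+\theta_v)\psi_v,\qquad|\theta_v|\lesssim\delta g_ug_v.\tag{11}$$
Put $\theta_v=0$ on $\mathcal D$. On $\mathcal D\cap\mathcal G$, both sides of (11) combine at most $S$ atoms of $\Psi$ with coefficients $\tilde O(m^{-1/2})$. On $\mathcal G^c$, both have norm $\tilde O(1)$. Since $\|\Phi^\star\psi_v\|_\infty\le2/\sqrt m$, the expectations of the two sides differ by a negligible vector.

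If $v\ne u$ is a multiple of $u$, then $g_ug_v=0$ by condition 3. If $u,v$ are linearly independent, some $A\in\Gamma_u$ satisfies $v\cdot Az=-v\cdot z$ for all $z$. Applying it to $\mathbf z$ reverses the sign of $a_v$. Hence $\mathbb E[\nu a_v]=0$ for all $v$.

Further, $\mathbb E[g_ug_v]$ has the same value for all $v\in\mathbb X_+$ linearly independent of $u$. There are at least $K/2$ of these, so this value is at most $2S^2/K^2$. For $\bar\theta_v=\mathbb E[\nu\theta_v]$ we obtain
$$|\bar\theta_u|\lesssim\frac\delta K,\qquad|\bar\theta_v|\lesssim\frac\delta{K^2}\quad(v\ne u).$$
The vector $m^{-1/2}\sum_{v\ne u}\bar\theta_v\psi_v$ is negligible, because
$$\sum_v|\langle\psi_v,\phi_z\rangle|\le\frac{m+K\varepsilon}{\sqrt m}\le\frac{4K\varepsilon}{\sqrt m},\qquad\sum_{v,v'}|\langle\psi_v,\psi_{v'}\rangle|\le7K^2\varepsilon.$$
By Lemma 5, $m^{-1/2}\bar\theta_u(\psi_u-\psi_u^\circ)$ is negligible too. So up to a negligible vector,
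$$\mathbb ER_u=\lambda_u\psi_u^\circ,\qquad\lambda_u=\lambda-\frac{\bar\theta_u}{\sqrt m}\ge\frac1{4K\sqrt m}.$$

**Step 5 – Finite samples.** We use the vector Bernstein inequality (Kueng and Gross, 2014), in the form given by Pali and Schnass (2018, Appendix B.2). If $v_n$ are i.i.d. with $\|v_n\|_2\le M$ and $\mathbb E\|v_n\|_2^2\le\sigma^2$, then
$$\mathbb P\Big(\Big\|\frac1N\sum_nv_n-\mathbb Ev_1\Big\|_2\ge s\Big)\le\exp\Big(\frac14-\frac N8\min\Big\{\frac{s^2}{\sigma^2},\frac s{2M}\Big\}\Big).$$

We have $\|R_u\|_2\le|f_u|\,\|y\|_2\lesssim|f_u|$ and $|f_u|\le g_u+\chi(\mathcal D)$. On $\mathcal G$, (3) and (10) give
$$|\langle R_u,\phi_z\rangle|\lesssim|f_u|\Big(\sum_i\chi(z_i=\pm z)+m^{-1/2}\Big).$$
By (7)–(9) we may therefore apply the inequality with $M\lesssim1$ and the following values.

| variable | $\sigma^2$ | $s$ |
|---|---|---|
| $\langle R_u,\phi_z\rangle$ | $\tilde O(1/(Km))$ | $\eta/(Km)$ |
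| $R_u$ | $\tilde O(1/K)$ | $\sqrt\eta/(K\sqrt m)$ |
| $\chi(u\in I^t)$ | $\tilde O(1/K)$ | $\eta/K$ |

In each row the minimum is $\gtrsim\eta^2/(Km)\gtrsim q^{-3/4}K^{-2}$, and so it is at least $8/(qK^2)$. A union bound over $K^2+2K$ events gives the stated probability. Outside these events, $\bar\psi_u-\mathbb ER_u$ is negligible. The claim on the selection counts follows from (8) and (9), since $\chi(u\in I^t)=g_u$ outside $\mathcal D$.

**Step 6 – Normalisation.** We have shown that $\bar\psi_u=\lambda_u(\psi_u^\circ+e')$, where $\sqrt m\|\Phi^\star e'\|_\infty$ and $\|e'\|_2^2$ are both $\tilde O(\delta\varepsilon)$. Since $|\langle\psi_u^\circ,e'\rangle|\le\sqrt m\|\Phi^\star e'\|_\infty$, Lemma 5 gives
$$\|\psi_u^\circ+e'\|_2^2=1+\tilde O(q^{-1/20}\varepsilon).$$
Consequently $\|\bar\psi_u\|_2\ge1/(5K\sqrt m)$ and
$$\sqrt m\,\Big\langle\frac{\bar\psi_u}{\|\bar\psi_u\|_2},\phi_z\Big\rangle=w(u,z)+\tilde O(q^{-1/20}\varepsilon).$$
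The last error is at most $\varepsilon/10$. For the population iterations omit Step 5, and for ITKsM also omit Step 4. ∎

## Appendix B: Technical Lemmata

We keep the assumptions and definitions of Appendix A.

### B.1 Geometry of the trap

**Lemma 5.** *There is a labelling of $\Phi$, independent of $\varepsilon$, for which*
$$\iota:=\max_{u,z}|\sqrt m\langle\psi_u^\circ,\phi_z\rangle-w(u,z)|\lesssim q^{-1/20}\varepsilon.$$
*For this labelling $|\|\psi_u^\circ\|_2^2-1|\le\iota$, and $\mathcal B(\varepsilon/10)$ is non-empty. Every $\Psi\in\mathcal B(\varepsilon)$ satisfies $\|\psi_u-\psi_u^\circ\|_2^2\le3\varepsilon$ and $\mu(\Psi)\le6\varepsilon$.*

**Proof.** In case a) every labelling has $\iota=0$. In case b), start from any labelling and flip the signs of the $K$ atoms independently at random. The quantity to be bounded is $\sum_{z'\in H_u\setminus\{\pm z\}}\langle\phi_{z'},\phi_z\rangle$. Given the sign of $\phi_z$, it is a sum of at most $m$ independent symmetric terms of size at most $\mu$. By Hoeffding's inequality, its modulus exceeds $\mu\sqrt{6m\log K}$ with probability at most $2K^{-3}$. A union bound yields a labelling with $\iota\lesssim q^{-1/4}\le q^{-1/20}\varepsilon$.

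Averaging over $z\in H_u$ and using (1), we get for $u,v\in\mathbb X_+$
$$|\langle\psi_v^\circ,\psi_u^\circ\rangle-\chi(u=v)|\le\iota,\qquad|\langle\psi_v,\psi_u^\circ\rangle-\chi(u=v)|\le\varepsilon.$$
So the normalised $\Psi^\circ$ lies in $\mathcal B(3\iota)\subseteq\mathcal B(\varepsilon/10)$, and $\|\psi_u-\psi_u^\circ\|_2^2\le2\varepsilon+\iota$. For $u\ne v$, expanding $\langle\psi_u-\psi_u^\circ,\psi_v-\psi_v^\circ\rangle$ gives $|\langle\psi_u,\psi_v\rangle|\le3\varepsilon+2\varepsilon+\iota$. ∎

### B.2 Thresholding versus the facet oracle

Say that $u\in\mathbb X$ is **picked** if the atom $\pm\psi_u$ is selected and $\langle\psi_u,y\rangle\ge0$. In that case fewer than $S$ labels $v\in\mathbb X$ satisfy $\langle\psi_v,y\rangle>\langle\psi_u,y\rangle$.

**Lemma 6.** *If $\mathbf z$ is generic and $\mathcal G$ holds, then the picked labels are exactly the $u_J$ with $J\in\mathcal F$. In particular, $f_v=f_v^\circ$ for all $v$.*

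**Proof.** We have $t_{u_J}=\sum_{i\in J}c_i$. Every label $v$ not of the form $u_J$ has $|J(v)|\le h-1$, so $t_v\le c_1+\dots+c_{h-1}$. For both $h=2$ and $h=S-1$, the smallest sum of $h$ coefficients exceeds this bound by
$$c_{S-1}+c_S-c_1\ge0.1c_S\ge q^{-1/20}.$$
In case b), the pairs outside $\mathcal F$ are separated from those inside by assumption. Now apply (6). ∎

Independent uniform points $z_1,\dots,z_S\in\mathbb F_q^h$ are non-zero and distinct up to sign with probability at least $1/2$. So upper bounds on probabilities may be computed in this **independent model**, at the cost of a factor 2.

**Lemma 7.** *For $u\in\mathbb X$ and $J\subseteq\mathbb S$ with $|J|\le h$,*
$$\mathbb P\big(J\subseteq J(u),\ \mathbf z\text{ not generic}\big)\lesssim q^{-|J|-1}.$$

**Proof.** Condition 1 says that certain determinants do not vanish. Given condition 1, so does condition 2, which asks for affine independence of $h+1$ points. For intersecting index sets, condition 3 follows from condition 2. Disjoint sets occur only in case b), where the condition reads $\det(z_a-z_b,z_{a'}-z_{b'})\ne0$.

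None of these determinants is the zero polynomial. So $\mathbf z$ is generic if and only if $Q(\mathbf z)\ne0$, where $Q$ is a non-zero polynomial of degree $D\lesssim1$. By the Schwartz–Zippel lemma (Schwartz, 1980), such a polynomial vanishes on at most a fraction $D/q<1$ of its domain. In particular, a generic tuple exists.

Since $H_u$ contains a basis of $\mathbb F_q^h$, an invertible matrix moves this tuple into the affine space $\{\mathbf z:J\subseteq J(u)\}$. Thus $Q$ is also non-zero on that space, which has probability $q^{-|J|}$ in the independent model. Apply the Schwartz–Zippel lemma there. ∎

The next lemma is the core of the proof.

**Lemma 8.** *Let $\mathcal E_u$ be the event that $\mathcal G$ holds, $\mathbf z$ is not generic, and either $u$ is picked or $|J(u)|\ge h$. Then for all $u,z\in\mathbb X$ and $i\in\mathbb S$,*
$$\mathbb P(\mathcal E_u)\lesssim\frac\eta K,\qquad\mathbb P(\mathcal E_u,\ z_i=z)\lesssim\frac\eta{Km}.$$

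**Proof.** By (7), it suffices to bound $\mathbb P(\mathcal E_u\mid\mathbf z,c)$ by a $\Gamma_u$-invariant function of $\mathbf z$ with mean $\tilde O(\eta/K)$. We distinguish by the size of $J=J(u)$. All conditions on $\mathbf z$ used below are $\Gamma_u$-invariant.

Let $V=\operatorname{span}\{z_i:i\in J\}$. Call $v\in\mathbb X$ a **rival** if $v-u\in V^\perp$ and $v\cdot z_b\ne-1$ whenever $z_b\notin V$. A rival has $w(v,z_i)\ge w(u,z_i)$ for all $i$, and so $t_v\ge t_u$.

**Case 1: $|J|\ge h$.** There are at most $S^2$ subsets of size $h$. By Lemma 7, the non-generic tuples of this kind have probability $\tilde O(q^{-h-1})$, which suffices.

**Case 2a: $|J|=h-1$ in setting a).** By Lemma 7, the non-generic tuples of this kind have probability $\tilde O(q^{-h})$. It remains to show that, given such a tuple and $c$, the label $u$ is picked with probability $\tilde O(\eta)$.

The space $u+V^\perp$ has at least $q$ points and does not contain 0. For $z_b\notin V$, the function $v\mapsto v\cdot z_b$ equals $-1$ on a fraction $1/q$ of it. So there are at least $q-S$ rivals. Form $S$ disjoint groups of $n=\lfloor q/(2S)\rfloor$ rivals each.

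The variables $\zeta_v=\langle\psi_v,r\rangle/\rho$ are standard normal, with correlations at most $\kappa=6\varepsilon$. By (4), a rival with $\zeta_v>\zeta_u+2$ satisfies
$$\sqrt m\,\langle\psi_v-\psi_u,\tilde y\rangle>-2\sqrt S\varepsilon+2\rho\sqrt m\ge0.$$
Let $L=\sqrt{1.8\log q}$. If $u$ is picked, then either $\zeta_u>L-2$, or some group has $\max_v\zeta_v\le L$. The first event has probability at most $e^{-(L-2)^2/2}\le\eta$.

For the second we use the inequality of Slepian (1962): for standard jointly Gaussian variables, increasing the correlations can only increase the probability that their maximum is at most $L$. With independent standard normal $\zeta'_0,\dots,\zeta'_n$, the probability for one group is thus at most
$$\mathbb P\Big(\sqrt\kappa\,\zeta_0'+\sqrt{1-\kappa}\max_{1\le i\le n}\zeta_i'\le L\Big)\le e^{-1/(2\kappa)}+(1-q^{-0.96})^n\le\eta.$$
Here we split according to whether $\sqrt\kappa\zeta'_0<-1$. We then used $(L+1)/\sqrt{1-\kappa}\le\sqrt{1.9\log q}$ and $\mathbb P(\zeta'_1>\sqrt{1.9\log q})\ge q^{-0.96}$. Altogether, $u$ is picked with probability at most $(S+1)\eta$.

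**Case 2b: $|J|=1$ in setting b).** Reveal the points in order. An **incidence** is a pair $(b,\ell)$, where $z_b\in\ell$ and $\ell$ is a line through two distinct points of $\{\pm z_a:a<b\}$. Given the past, there are at most $2S^2$ such lines, and $z_b$ is uniform on at least $q^2/2$ points. So $z_b$ lies on one of these lines with probability $\tilde O(q^{-1})$, and on two with probability $\tilde O(q^{-2})$.

Hence there are at least two incidences with probability $\tilde O(q^{-2})$. For every tuple, at most $Sq$ labels $v$ have $J(v)\ne\emptyset$. By symmetry among the $2K$ labels,
$$\mathbb P\big(|J(u)|=1,\text{ at least two incidences}\big)\lesssim\frac{Sq}{2K}\,q^{-2}\lesssim\frac\eta K.$$

Suppose now that there is at most one incidence. Call $\{a,b\}$ spoiled if the line $\ell$ through $z_a$ and $z_b$ contains a third point of $\{\pm z_i\}$. For such a line let $T=\{i:z_i\in\ell\cup-\ell\}$.

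- If $0\in\ell$, every index of $T$ except the smallest gives an incidence with $\ell$.
- If $0\notin\ell$, then $|T|\ge3$, and every index except the two smallest gives an incidence with $\ell$ or $-\ell$.

So up to sign $\ell$ is the line of the unique incidence, and $|T|\le3$. At most three pairs are therefore spoiled.

The remaining pairs, at least $\binom S2-3\ge S$ of them, span distinct lines $H_v$ with
$$t_v\ge2c_S\ge c_1+q^{-1/20}\ge t_u+q^{-1/20}.$$
By (6), $u$ is not picked on $\mathcal G$.

**Case 3: $|J|=h-k$ with $k\ge2$.** For distinct $a,b\notin J$, say that $b$ **blocks** $a$ if
$$z_b=\beta z_a+\omega\quad\text{for some }\omega\in V\text{ with }\beta=-1-u\cdot\omega\ne0.$$
Suppose that some $a$ with $z_a\notin V$ is not blocked. The affine space $U=\{v\in u+V^\perp:v\cdot z_a=1\}$ has at least $q$ points. For $z_b\notin V$, the function $v\mapsto v\cdot z_b$ on $U$ is either non-constant or, since $a$ is not blocked, a constant different from $-1$. So $U$ contains at least $q-S\ge S$ rivals, and each has $t_v\ge t_u+c_a$. By (6), $u$ is not picked on $\mathcal G$.

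It remains to bound the probability that every $a\notin J$ is blocked or has $z_a\in V$. Form a graph on $\mathbb S\setminus J$ together with a root. Join $a$ to the root if $z_a\in V$, and join $a$ to $b$ if one blocks the other. There are at least three non-root vertices and none is isolated, so there are at least two edges.

Now fix $J$, work in the independent model, and condition on points $z_i\in H_u$ for $i\in J$. Given all other points, a non-root endpoint of an edge has at most $2|V|$ positions in which the edge is present. This has probability at most $2q^{-k}$. Two distinct edges form a forest with a non-root leaf. Integrating out that leaf first shows that both are present with probability at most $4q^{-2k}$.

There are at most $S^4$ pairs of edges, and $\binom S{h-k}\le S^{k+1}$ in both settings. The total probability is therefore at most
$$2\sum_{k\ge2}S^{k+1}\,q^{-(h-k)}\cdot4S^4q^{-2k}\lesssim q^{-h-2}.$$
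This completes the last case. ∎

### B.3 Contribution of the noise

The noise influences which signals select an atom, so it does not average out. The last lemma shows that its mean is controlled by a single component.

**Lemma 9.** *The vector $e=\mathbb E[\nu f_ur]$ satisfies*
$$\max\{\sqrt m\,\|\Phi^\star e\|_\infty,\ \|e\|_2\}\le8\langle e,\psi_u\rangle.$$

**Proof.** Let $a$ be any vector with $\|\Psi^\star a\|_\infty\le1/4$, and put $p=\psi_u+a$. Then $\langle\psi_u,p\rangle\ge3/4$, while $|\langle\psi_v,p\rangle|\le1/2$ for all other atoms. For $s>0$ it follows that $f_u(y)=1$ implies $f_u(y+sp)=1$, and that $f_u(y)=-1$ implies $f_u(y-sp)=-1$. So $f_u$ is non-decreasing in direction $p$.

Let $r'$ be the reflection of $r$ in $p^\perp$, and let $y'$ be the corresponding signal. The reflection preserves $\nu$ and the law of $r$. Hence
$$\langle e,p\rangle=\tfrac12\,\mathbb E\big[\nu\,\big(f_u(y)-f_u(y')\big)\,\langle r,p\rangle\big]\ge0.$$
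Using both $a$ and $-a$ gives $|\langle e,a\rangle|\le\langle e,\psi_u\rangle$. Now take $a=\sqrt m\,\phi_z/8$ and, if $e\ne0$, also $a=e/(4\|e\|_2)$. ∎

## References

G. Berman. Families of generalized weighing matrices. *Canadian Journal of Mathematics*, 30, 1978.

A. Christie, M. Moscoso, A. Novikov, G. Papanicolaou and C. Tsogka. Iterative atom refinement: a monotonicity principle for dictionary learning. arXiv:2609.23812, 2026.

D. Jungnickel and H. Kharaghani. Balanced generalized weighing matrices and their applications. *Le Matematiche*, 59:225–261, 2004.

R. Kueng and D. Gross. RIPless compressed sensing from anisotropic measurements. *Linear Algebra and its Applications*, 441, 2014.

M. C. Pali and K. Schnass. Dictionary learning – from local towards global and adaptive. arXiv:1804.07101, 2018. Cited in its revised version; the first version is by K. Schnass.

W. Qian, Y. Zhang and Y. Chen. Structures of spurious local minima in $k$-means. *IEEE Transactions on Information Theory*, 68, 2022.

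S. Ruetz and K. Schnass. Convergence of alternating minimisation algorithms for dictionary learning. arXiv:2304.01768, 2023.

K. Schnass. Local identification of overcomplete dictionaries. *Journal of Machine Learning Research*, 16, 2015.

K. Schnass. Convergence radius and sample complexity of ITKM algorithms for dictionary learning. *Applied and Computational Harmonic Analysis*, 45, 2018.

J. T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. *Journal of the ACM*, 27, 1980.

D. Slepian. The one-sided barrier problem for Gaussian noise. *Bell System Technical Journal*, 41, 1962.

J. Sun, Q. Qu and J. Wright. Complete dictionary recovery over the sphere I: overview and the geometric picture. *IEEE Transactions on Information Theory*, 63, 2017.
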